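\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\E{\mathcal{E}}
\def\wh{\widehat}
\def\wt{\widetilde}
\def\1{\bm{1}}
\def\bI{\bm{I}}
\def\eps{\varepsilon}
\def\og{\overline{\gamma}}
\def\ug{\underline{\gamma}}
\def\ow{\overline{w}}
\def\uw{\underline{w}}
\def\up{\underline{\pi}}
\def\lm{\lambda_{\min}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{A short proof of the upper bound for sparse topic models}
\author{Claude}
\date{Autonomous unpublished manuscript}

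\begin{document}
\maketitle

\begin{abstract}
In a topic model, the expected word frequencies of $n$ documents form a product $AW$ of two non-negative matrices. Bing, Bunea and Wegkamp (2020) proposed an estimator of the word-topic matrix $A$. Their main theorem is a finite sample bound on its $\ell_1$ error that adapts to the sparsity of $A$.

We give a short proof of this theorem. One martingale, indexed by the words of the corpus, replaces the entry-wise expansions of the original argument. Its increments are centered non-negative matrices, so its variance is bounded by a first moment. The resulting error bound has fewer terms and needs fewer assumptions.

We also examine the variant of the estimator that applies the ridge penalty even when the Gram matrix is invertible. For this variant we show by example that the ridge term of the original statement lacks a factor, and we prove the bound with the factor restored.
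\end{abstract}

\section{Introduction}

Topic models describe a corpus of $n$ documents, written in a dictionary of $p$ words, through $K$ distributions on that dictionary \citep{Hofmann}. Each document has $N$ words, and we observe the independent frequency vectors
\begin{equation}\label{model}
X_t\sim \frac1N\,\text{Multinomial}_p(N,\Pi_t),\quad t=1,\ldots,n,\qquad \Pi=(\Pi_1,\ldots,\Pi_n)=AW.
\end{equation}
The columns of $A\in\R^{p\times K}$ and $W\in\R^{K\times n}$ are probability vectors, and the goal is to estimate $A$ from $X=(X_1,\ldots,X_n)$. Two conditions, going back to \cite{Donoho} and \cite{AGM}, make $A$ identifiable.

\begin{ass}[anchor words]\label{ass_sep}
For every topic $k$ there is a non-empty set $L_k$ of words $i$ such that $A_{ik}$ is the only non-zero entry in row $i$ of $A$.
\end{ass}

\begin{ass}\label{ass_pd}
The smallest eigenvalue $\lm$ of $C:=n^{-1}WW^\top$ is positive.
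\end{ass}

Under these conditions, \cite{Arora13} recover each row of $A$ from a program over the simplex. Minimax rates for dense $A$ were found by \cite{KeM} for fixed $K$ and by \cite{Top} for growing $K$. The sparse case is treated by \cite{BBW}, henceforth BBW; we refer throughout to the arXiv version of that paper. Their Sparse Topic Model solver (STM) takes the sets $L_1,\ldots,L_K$ as input. Its error is bounded in their main result, Theorem 2, which in balanced models matches their minimax lower bound up to a logarithmic factor.

The proof in BBW, the only one we are aware of, uses eight lemmas of that paper and four more from \cite{Top}. Most of them control the linear, quadratic, diagonal and normalization errors in the individual entries of a word co-occurrence matrix. We show that this expansion can be avoided.

\subsection{Our contributions}

\paragraph{A short proof.}
Our argument has three parts: a martingale bound (Lemma \ref{lem_mart}), a comparison that accounts for the estimated word frequencies (Lemma \ref{lem_C}), and a deterministic analysis of the quadratic programs. The first two exploit the fact that the unbiased co-occurrence matrix has non-negative entries. The only results we quote are Hoeffding's inequality and the matrix Freedman inequality.

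\paragraph{A stronger bound.}
For STM, Theorem \ref{thm_main} removes the ridge term and two remainder terms from the bound of BBW. It uses only one of their two conditions on the anchor words. It also covers the unpenalized estimator without their lower bound on $\lm$.

\paragraph{A correction for a fixed ridge penalty.}
STM uses a ridge penalty only if its Gram matrix is singular, whereas the proof in BBW treats a penalty that is always applied. For that variant, the printed bound omits a factor that is present in the proof. Proposition \ref{prop_ridge} shows that the printed bound is then false, and Theorem \ref{thm_main} gives the bound with the factor included.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. For both vectors and matrices, $\|\cdot\|_1$ is the sum of the absolute entries, $\|\cdot\|_\infty$ is the largest absolute entry, and $\|\cdot\|_0$ counts the non-zero entries. The symbols $\le$ and $|\cdot|$ act entry-wise, while $\preceq$ is the semidefinite order. The $j$th row of $A$, written as a column vector, is $A_j$, and likewise for other $p\times K$ matrices. The canonical basis vectors are $e_j$, and $\1$ is a vector of ones. The constants in $\lesssim$ and $\asymp$ are absolute. We assume $d:=n\vee p\ge2$ and set
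\[
\tau=\frac{\log d}{nN},\qquad \pi=\frac1n\Pi\1,\qquad \wh\pi=\frac1nX\1,\qquad w=\frac1nW\1,\qquad L=\bigcup_{k=1}^KL_k .
\]
Finally, $D_\Pi=\diag(\pi)$, $D_X=\diag(\wh\pi)$ and $D_W=\diag(w)$.

\section{Estimation of $A$}\label{sec_est}

We recall the estimator from Section 3.2 of BBW. It starts from the unbiased estimate
\[
\wh\Theta=\frac1n\sum_{t=1}^n\left\{\frac{N}{N-1}X_tX_t^\top-\frac1{N-1}\diag(X_t)\right\}
\]
of $\Theta=n^{-1}\Pi\Pi^\top$, and averages its normalized entries over the anchor words:
\[
\wh M_{k\ell}=\frac1{|L_k||L_\ell|}\sum_{i\in L_k,\,j\in L_\ell}\frac{\wh\Theta_{ij}}{\wh\pi_i\wh\pi_j},
\qquad
\wh h^{(j)}_k=\frac1{|L_k|}\sum_{i\in L_k}\frac{\wh\Theta_{ij}}{\wh\pi_i\wh\pi_j}.
\]
Let $S=\{j\notin L:\wh\pi_j>7\tau\}$. The matrix $\wh B\in\R^{p\times K}$ has rows $\wh B_j=e_k$ for $j\in L_k$, $\wh B_j=0$ for $j\notin L\cup S$, and
\begin{equation}\label{qp}
\wh B_j\in\mathop{\arg\min}_{\beta\ge0,\ \|\beta\|_1=1}\ \beta^\top(\wh M+\lambda\bI_K)\beta-2\beta^\top\wh h^{(j)}\qquad\text{for }j\in S.
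\end{equation}
Any minimizer may be used. Dividing each column of $D_X\wh B$ by its sum gives $\wh A$.

The \emph{STM rule} takes $\lambda=0$ if $\wh M$ is invertible and $\lambda>0$ otherwise. The positive value that BBW prescribe for their theorem is $c\lambda_*$, where $c>0$ is an absolute constant and $\lambda_*$ is defined in (\ref{def_par}) below. We speak of a \emph{fixed ridge} if $\lambda=c\lambda_*$ is used whether or not $\wh M$ is invertible.

\section{Upper bounds of $\|\wh A-A\|_1$}\label{sec_upper}

Let $\ow$ and $\uw$ be the largest and smallest entries of $w$, and put $\og=K\ow\ge1$ and $\ug=K\uw\le1$. Define
\begin{equation}\label{def_par}
\up=\min_{i\in L}\pi_i,\qquad a=\min_{i\in L}\|A_i\|_\infty,\qquad \rho_j=\frac{\|A_j\|_\infty}{a},\qquad \lambda_*=\frac K\ug\sqrt{\frac{K\tau}{\up}}.
\end{equation}
Sparsity enters through
\[
s_j=\|A_j\|_0,\qquad \wt s=\sum_{j\notin L}\rho_js_j,\qquad s=\max\Bigl\{\sum_{j\notin L}s_j,\ \wt s\Bigr\}.
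\]
In the notation of BBW, $\up=\underline\mu_L/p$, $a=\underline\alpha_L/p$, $\wt s=\wt s_J$ and $s=\max\{s_J+|I|-|L|,\wt s_J\}$. Their Theorem 2 assumes, for large constants $c_0$ and $c_1$, that
\begin{equation}\label{cond_BBW}
\up\ge\frac{c_0\log d}{N},\qquad \min_{i\in L}\max_t\Pi_{it}\ge\frac{c_1\log^2d}{N}.
\end{equation}
It asserts that $\|\wh A-A\|_1\lesssim{\rm I+II+III}$ with probability $1-O(d^{-1})$, where
\begin{gather*}
{\rm I}=\frac K\ug\left(\sqrt{p\tau}+p\tau\right),\qquad\qquad {\rm III}=\frac K\ug\sqrt{K\og\,\wt s\,\tau},\\
{\rm II}=\frac{\og^2}{\ug K\lm}\left\{s\left(\frac{K\tau}{\ug}+\sqrt{\frac{\log^4d}{\up\, nN^3}}\right)+K\sqrt{\frac{s\tau}{\ug}}\right\}.
\end{gather*}
It further asserts the bound ${\rm I+II}$ for $\lambda=0$, provided that $\lm$ exceeds a large multiple of $(\og^2/\ug)\sqrt{\tau/(K\up)}$.

We first control the coefficients of (\ref{qp}), after rescaling them to
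\[
\wh C=D_W\wh MD_W,\qquad \wh c_j=\pi_jD_W\wh h^{(j)}.
\]
The relevant noise levels are
\[
\eta=\ow\sqrt{\tau/\up},\qquad \delta_j=\sqrt{(1+\rho_j)\pi_j\tau}+(1+\rho_j)\tau .
\]

\begin{lemma}\label{lem_C}
In model (\ref{model}), suppose that Assumptions \ref{ass_sep} and \ref{ass_pd} hold and that
\begin{equation}\label{cond}
\up\ge\frac{8\log d}{N}.
\end{equation}
With probability at least $1-8d^{-1}$,
\[
\|\wh C-C\|\lesssim\eta,\qquad\quad \|\wh c_j-CA_j\|\lesssim\eta\|A_j\|+\delta_j\quad\text{for all }j\in S.
\]
\end{lemma}

To state the main result, put
\[
\kappa=\frac{\og^2}{\ug^{3/2}K\lm}.
\]
Then $\kappa K\sqrt{s\tau}$ is the last of the three summands in II. We have $\kappa\ge1$, because $K\lm\le\tr C\le1$.

\begin{thm}\label{thm_main}
Under the conditions of Lemma \ref{lem_C}, with probability at least $1-8d^{-1}$, the bound
\begin{equation}\label{main}
\|\wh A-A\|_1\ \lesssim\ {\rm I}+\kappa K\sqrt{s\tau}+\frac{\lambda}{\lambda_*}\,\kappa\cdot{\rm III}
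\end{equation}
holds simultaneously for all $\lambda\ge0$. On the same event, the last term may be omitted whenever $\wh M$ is not positive definite.
\end{thm}

\begin{remark}[Relation to Theorem 2 of BBW]\label{rem_BBW}
Condition (\ref{cond}) is the first half of (\ref{cond_BBW}), with $c_0=8$.
\begin{enumerate}
\item Under the STM rule, either $\lambda=0$ or $\wh M$ is singular. In both cases
\[
\|\wh A-A\|_1\lesssim{\rm I}+\kappa K\sqrt{s\tau}\le{\rm I+II}.
\]
This proves the first assertion of BBW for STM, without the term III. The value of $\lambda$ in the singular case is arbitrary, so the data-driven choice in their Algorithm 1 is covered too.
\item Taking $\lambda=0$ proves their second assertion, for every $\lm>0$.
\item For the fixed ridge we obtain ${\rm I+II}+\kappa\cdot{\rm III}$. This is also what the argument of BBW yields: their final error bound multiplies the ridge contribution by $\og^2/(\ug K\lm)$, and their calculation bounds that contribution by a multiple of ${\rm III}/\sqrt{\ug}$. The resulting factor $\kappa$ is absent from their statement. It is harmless when $\kappa\asymp1$, but in general it cannot be dropped, as the next result shows.
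\end{enumerate}
\end{remark}

\begin{prop}\label{prop_ridge}
Fix $c>0$. For every sufficiently large $K$, there is a sequence of models with $K$ topics and $n=N\to\infty$, satisfying Assumptions \ref{ass_sep}, \ref{ass_pd} and (\ref{cond_BBW}), in which the fixed ridge $\lambda=c\lambda_*$ gives
\[
\PP\left\{\|\wh A-A\|_1\ge\frac{c\sqrt K}{32}\,({\rm I+II+III})\right\}\to1.
\]
\end{prop}

Theorem \ref{thm_main} also gives the optimality result of BBW, without the strengthened condition on $\up$ that they impose for it.

\begin{cor}\label{cor_opt}
In addition to the conditions of Lemma \ref{lem_C}, suppose that $\og\asymp\ug$, $\lm\asymp1/K$ and $\wt s\lesssim\|A\|_0$. Under the STM rule, with probability at least $1-8d^{-1}$,
\[
\|\wh A-A\|_1\lesssim K\sqrt{\frac{\|A\|_0\log d}{nN}}.
\]
\end{cor}

\subsection{Comparison with existing proofs}

\paragraph{Comparison with BBW.}
We keep three of their steps: the treatment of the final column normalization, the basic inequality for (\ref{qp}), and the observation that the simplex constraint converts an $\ell_2$ error into an $\ell_1$ error at the price of $\sqrt{s_j}$. The differences are as follows.
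\begin{enumerate}
\item BBW bound the operator norm of the error in $\wh M$ by summing entry-wise bounds. This is too weak for the main term of their theorem, so they analyze the product of that error with each true row separately, through five remainder terms. When $\og\asymp\ug$, the operator norm bound of Lemma \ref{lem_C} is smaller by a factor $\sqrt K$. For all $\og$ and $\ug$, it lets us replace that analysis by $\|(\wh C-C)A_j\|\le\|\wh C-C\|\|A_j\|$.
\item We do not split $\wh\Theta-\Theta$ into linear, quadratic and diagonal parts. Moreover, since $\wh\Theta\ge0$, relative errors in $\wh\pi$ pass directly to operator norms.
\item BBW secure the curvature of (\ref{qp}) through the ridge or through a condition on $\lm$. We note that when curvature fails, every feasible point already obeys the required bound.
\end{enumerate}

\paragraph{Comparison with other concentration arguments.}
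Treating the individual words as the independent variables is a familiar device. \cite{Ruffini} write the co-occurrence matrix as a sum over pairs of words and apply McDiarmid's inequality. \cite{KeM} handle quadratic noise terms by Freedman's scalar inequality and a net; theirs is the closest precedent for our martingale. \cite{Mao} use the matrix Bernstein inequality, and \cite{KeJ} combine it with decoupling. These works concern other estimators. Our variance calculation rests on (\ref{schur}), an elementary form of the Schur test.

\section{Conclusion}

The error bound for STM follows from one martingale estimate and a few deterministic inequalities. The proof shows that the occasional ridge penalty in STM costs nothing in the rate, while a fixed penalty can. We have not examined whether the dependence on $\og$ and $\ug$ is optimal.

\appendix

\section{Proofs}

\subsection{Notation and basic identities}

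Assumption \ref{ass_pd} implies $\uw>0$, and (\ref{cond}) implies $N\ge2$ and $\up\ge8\tau$. Since $\pi=Aw$, we have $\pi_i=A_{ik}w_k$ for $i\in L_k$. Hence
\begin{equation}\label{a_pi}
a\uw\le\up\le a\ow\le a .
\end{equation}
The matrix $C$ is symmetric and non-negative with $C\1=w$. Thus $\|CA_j\|_1=w^\top A_j=\pi_j$, and
\begin{equation}\label{C_norm}
\|C\|\le\ow,\qquad \|CA_j\|\le\min\{\ow\|A_j\|,\ \pi_j\}.
\end{equation}
Define $G,\wh G\in\R^{p\times K}$ by
\[
G_{ik}=\frac{w_k}{|L_k|\pi_i}=\frac1{|L_k|A_{ik}},\qquad \wh G_{ik}=\frac{\pi_i}{\wh\pi_i}\,G_{ik}\qquad\text{for }i\in L_k,
\]
with all other entries equal to zero. Then $G^\top A=\bI_K$. From $\Theta=ACA^\top$ and the definitions of $\wh M$ and $\wh h^{(j)}$,
\begin{equation}\label{G_id}
C=G^\top\Theta G,\qquad CA_j=G^\top\Theta e_j,\qquad \wh C=\wh G^\top\wh\Theta\wh G,\qquad \wh c_j=\frac{\pi_j}{\wh\pi_j}\,\wh G^\top\wh\Theta e_j .
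\end{equation}
Write $X_t=N^{-1}\sum_{r=1}^NZ_{tr}$, where the words $Z_{tr}\in\{e_1,\ldots,e_p\}$ are independent and $\EE Z_{tr}=\Pi_t$. Then
\begin{equation}\label{pairs}
\wh\Theta=\frac1{nN(N-1)}\sum_{t=1}^n\sum_{r\ne r'}Z_{tr}Z_{tr'}^\top\ \ge\ 0 .
\end{equation}

\subsection{Two standard inequalities}

\paragraph{Hoeffding's inequality.}
Let $\xi$ be an average of $m$ independent $[0,1]$-valued variables, with $\EE\xi=q$. By Theorem 1 of \cite{Hoeffding}, both $\PP\{\xi\ge x\}$ for $x\ge q$ and $\PP\{\xi\le x\}$ for $x\le q$ are at most $\exp\{-m\,{\rm KL}(x,q)\}$. Here KL is the Kullback--Leibler divergence between Bernoulli laws. It dominates the squared Hellinger distance, and hence $(\sqrt x-\sqrt q)^2$. This gives the square-root form, due to \cite{Okamoto} in the binomial case:
\[
\PP\bigl\{|\sqrt\xi-\sqrt q|>\eps\bigr\}\le2e^{-m\eps^2}.
\]
Apply it to each $\wh\pi_j$ with $\eps^2=2\tau$ and to each $X_{jt}$ with $\eps^2=\up/2$. By (\ref{cond}), the event
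\[
\E=\left\{\bigl|\sqrt{\wh\pi_j}-\sqrt{\pi_j}\bigr|\le\sqrt{2\tau}\ \text{ and }\ X_{jt}\le2\Pi_{jt}+\up\ \text{ for all }j,t\right\}
\]
has probability at least $1-2pd^{-2}-2npd^{-4}\ge1-4d^{-1}$.

Recall that $\pi_j\ge8\tau$ for $j\in L$ and $\wh\pi_j>7\tau$ for $j\in S$. On $\E$, either inequality implies $\tau\le\pi_j\le4\wh\pi_j$. Therefore, on $\E$,
\begin{equation}\label{ratio}
\left|\frac{\pi_j}{\wh\pi_j}-1\right|\lesssim\sqrt{\frac{\tau}{\pi_j}}\le1\quad\text{for }j\in L\cup S,
\qquad\quad \pi_j\le(\sqrt7+\sqrt2)^2\tau\le17\tau\quad\text{otherwise}.
\end{equation}

\paragraph{The matrix Freedman inequality.}
We use Corollary 1.3 of \cite{Tropp}, which refines a result of \cite{Oliveira}. Let $(\Delta_i)$ be a finite martingale difference sequence of $d_1\times d_2$ matrices with $\|\Delta_i\|\le R$ almost surely. Let $v$ be the larger of $\|\sum_i\EE_{i-1}\Delta_i\Delta_i^\top\|$ and $\|\sum_i\EE_{i-1}\Delta_i^\top\Delta_i\|$, where $\EE_{i-1}$ conditions on the past. Then, for $x\ge0$ and $\sigma>0$,
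\begin{equation}\label{freedman}
\PP\Bigl\{\Bigl\|\sum_i\Delta_i\Bigr\|\ge x,\ v\le\sigma^2\Bigr\}\le(d_1+d_2)\exp\left(-\frac{x^2/2}{\sigma^2+Rx/3}\right).
\end{equation}

\subsection{The lemma used in the proof of Lemma \ref{lem_C}}

\begin{lemma}\label{lem_mart}
Under the conditions of Lemma \ref{lem_C}, there is an event $\E'\subseteq\E$ of probability at least $1-8d^{-1}$ on which
\[
\|G^\top(\wh\Theta-\Theta)G\|\lesssim\eta,\qquad\quad \|G^\top(\wh\Theta-\Theta)e_j\|\lesssim\delta_j\quad\text{for all $j$ with }\pi_j\ge\tau .
\]
\end{lemma}

\begin{proof}
Let $F$ be either $G$ or one of the vectors $e_j/\{a(1+\rho_j)\}$ with $\pi_j\ge\tau$. Each such $F$ is non-negative, has row sums at most $1/a$, and satisfies $\|F^\top\Pi_t\|_1\le1$. On $\E$ we also have
\begin{equation}\label{F_prop}
\|F^\top X_t\|_1\le3\quad\text{for all }t,\qquad\quad F^\top\wh\pi\le6F^\top\pi .
\end{equation}
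The first bound follows from $G^\top X_t\le G^\top(2\Pi_t+\pi)$ and from $X_{jt}\le2a\rho_j+a$, respectively. The second holds because $\wh\pi_i\le(1+\sqrt2)^2\pi_i$ whenever $\pi_i\ge\tau$.

\emph{The martingale.} Reveal the words $Z_{tr}$ in lexicographic order, and let $\EE_{tr}$ denote expectation given the words that precede $Z_{tr}$. By (\ref{pairs}), revealing $Z_{tr}$ changes the conditional mean of $nN\wh\Theta$ by $(Z_{tr}-\Pi_t)V_{tr}^\top+V_{tr}(Z_{tr}-\Pi_t)^\top$, where
\[
V_{tr}=\frac1{N-1}\Bigl\{\sum_{r'<r}Z_{tr'}+(N-r)\Pi_t\Bigr\},\qquad 0\le V_{tr}\le2X_t+\Pi_t .
\]
Let $\chi_{tr}$ be the indicator that $\|G^\top V_{tr}\|_1\le7$ and $\|F^\top V_{tr}\|_1\le7$. It depends only on the preceding words, and it equals one on $\E$ by (\ref{F_prop}). Put
\[
Y_{tr}=\chi_{tr}\,G^\top\bigl(Z_{tr}V_{tr}^\top+V_{tr}Z_{tr}^\top\bigr)F,\qquad \Delta_{tr}=Y_{tr}-\EE_{tr}Y_{tr}.
\]
The $\Delta_{tr}$ are martingale differences, and on $\E$ their sum is $nN\,G^\top(\wh\Theta-\Theta)F$. We always have $Y_{tr}\ge0$ and $\|Y_{tr}\|_1\le14/a$, so $\|\Delta_{tr}\|\le R:=28/a$.

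\emph{The variance.} For a matrix $Y\ge0$ and a vector $x$, the Cauchy--Schwarz inequality gives $\|Y^\top x\|^2\le(\sum_{k,\ell}Y_{k\ell}|x_k|)^2\le\|Y\|_1\sum_{k,\ell}Y_{k\ell}x_k^2$. In other words,
\begin{equation}\label{schur}
YY^\top\preceq\|Y\|_1\diag(Y\1).
\end{equation}
Centering decreases second moments in the semidefinite order. Applying (\ref{schur}) to $Y_{tr}$ and to $Y_{tr}^\top$, and writing $\Sigma=\sum_{t,r}\EE_{tr}Y_{tr}$, we get
\[
\sum_{t,r}\EE_{tr}\Delta_{tr}\Delta_{tr}^\top\preceq\frac{14}a\diag(\Sigma\1),\qquad
\sum_{t,r}\EE_{tr}\Delta_{tr}^\top\Delta_{tr}\preceq\frac{14}a\diag(\Sigma^\top\1).
\]
The non-negative matrix $\Sigma$ is either symmetric or a single column, so $\|\Sigma\1\|_\infty\le\|\Sigma^\top\1\|_\infty$. On $\E$,
\[
\Sigma^\top\1\le\sum_{t,r}F^\top(V_{tr}+7\Pi_t)\le nN\,F^\top(2\wh\pi+8\pi)\le20\,nN\,F^\top\pi .
\]
Hence $v\le\sigma^2:=280\,nN\|F^\top\pi\|_\infty/a$ on $\E$.

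\emph{The tail bound.} Take $x=\sigma\sqrt{6\log d}+2R\log d$ in (\ref{freedman}), so that the right side is at most $2Kd^{-3}\le2d^{-2}$. There are at most $2d$ choices of $F$. After removing from $\E$ a set of probability at most $4d^{-1}$, all of them satisfy
\[
\|G^\top(\wh\Theta-\Theta)F\|\lesssim\sqrt{\frac{\|F^\top\pi\|_\infty\,\tau}{a}}+\frac\tau a .
\]
For $F=G$ we have $\|F^\top\pi\|_\infty=\ow$, and the right side is at most $2\eta$, since $1/a\le\ow/\up$ and $\tau\le\up$. For $F=e_j/\{a(1+\rho_j)\}$, multiplying by $a(1+\rho_j)$ turns the right side into $\delta_j$.
\end{proof}

\subsection{Proofs of Section \ref{sec_upper}}

The remaining arguments are deterministic and take place on $\E'$.

\subsubsection{Proof of Lemma \ref{lem_C}}

If $P\ge0$ and $|P'-P|\le\eps P$ entry-wise, then $\|P'-P\|\le\eps\|P\|$. For any $P_0$, it follows that
\begin{equation}\label{compare}
\|P'-P_0\|\le(1+\eps)\|P-P_0\|+\eps\|P_0\|.
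\end{equation}
By (\ref{G_id}), (\ref{pairs}) and (\ref{ratio}), we may apply (\ref{compare}) to
\begin{alignat*}{2}
(P',P,P_0)&=(\wh C,\ G^\top\wh\Theta G,\ C)&\quad&\text{with }\eps\asymp\sqrt{\tau/\up},\\
(P',P,P_0)&=(\wh c_j,\ G^\top\wh\Theta e_j,\ CA_j)&&\text{with }\eps\asymp\sqrt{\tau/\up}+\sqrt{\tau/\pi_j},\quad j\in S.
\end{alignat*}
In both cases $\eps\lesssim1$, and Lemma \ref{lem_mart} bounds $\|P-P_0\|$. By (\ref{C_norm}), $\eps\|P_0\|\lesssim\eta$ in the first case, and $\eps\|P_0\|\lesssim\eta\|A_j\|+\sqrt{\pi_j\tau}\le\eta\|A_j\|+\delta_j$ in the second. \qed

\subsubsection{Proof of Theorem \ref{thm_main}}

Since $\|\wh A-A\|_1\le2K$ and $\kappa\ge1$, we may assume $s\tau\le1$.

\paragraph{Step 1: Reduction to the rows in $S$.}
Let $\bar A=D_X\wh BD_W^{-1}$ and $\wt A=D_\Pi\wh BD_W^{-1}$. The columns of $\bar A$ are non-zero, because $\wh\pi_i>0$ for $i\in L$, and normalizing them gives $\wh A$. For a non-zero $x\ge0$ and a probability vector $y$,
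\[
\bigl\|x/\|x\|_1-y\bigr\|_1\le\bigl|1-\|x\|_1\bigr|+\|x-y\|_1\le2\|x-y\|_1 .
\]
Thus $\|\wh A-A\|_1\le2\|\bar A-A\|_1$. Next, by the definition of $\E$,
\[
\|\bar A-\wt A\|_1\le\frac{\|\wh\pi-\pi\|_1}{\uw}\le\frac1\uw\sum_{j=1}^p\bigl(2\sqrt{2\tau\pi_j}+2\tau\bigr)\lesssim{\rm I}.
\]
For $j\in L$ we have $\wt A_j=A_j$. For $j\notin L\cup S$ we have $\wt A_j=0$ and $\|A_j\|_1\le\pi_j/\uw\le17\tau/\uw$, by (\ref{ratio}). Altogether,
\begin{equation}\label{reduce}
\|\wh A-A\|_1\le2\|\bar A-A\|_1\lesssim{\rm I}+\sum_{j\in S}\|\wt A_j-A_j\|_1 .
\end{equation}

\paragraph{Step 2: One row.}
Fix $j\in S$ and let $Q=\wh C+\lambda D_W^2$. Substituting $\beta=D_Wx/\pi_j$ in (\ref{qp}) shows that $\wt A_j$ minimizes $x^\top Qx-2x^\top\wh c_j$ over $\{x\ge0:w^\top x=\pi_j\}$. Every point $y$ of this set therefore satisfies
\begin{equation}\label{basic}
(\wt A_j-y)^\top Q(\wt A_j-y)\le2(\wt A_j-y)^\top(\wh c_j-Qy).
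\end{equation}
The row $A_j$ is such a point. Put $u=\wt A_j-A_j$ and let $u_-$ be its negative part. Then $w^\top u=0$ and $0\le u_-\le A_j$. In particular $u_-$ has at most $s_j$ non-zero entries, and
\begin{equation}\label{cone}
\uw\|u\|_1\le w^\top|u|=2w^\top u_-\le2\ow\sqrt{s_j}\,\|u_-\| .
\end{equation}
If $\|\wh C-C\|\le\lm/2$, then $Q\succeq(\lm/2)\bI_K$. Inequality (\ref{basic}) with $y=A_j$ and Lemma \ref{lem_C} give
\begin{equation}\label{row}
\lm\|u_-\|\lesssim\eta\|A_j\|+\delta_j+\lambda\|D_W^2A_j\| .
\end{equation}
If instead $\|\wh C-C\|>\lm/2$, then $\lm\lesssim\eta$ by Lemma \ref{lem_C}. Since $\|u_-\|\le\|A_j\|$, inequality (\ref{row}) holds again, now without its last term. We are always in this second case when $\wh M$, and hence $\wh C$, is not positive definite.

\paragraph{Step 3: Summation.}
For a diagonal matrix $D$, the bound $A_{jk}^2\le a\rho_jA_{jk}$, the Cauchy--Schwarz inequality and $\sum_jA_{jk}=1$ give
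\[
\sum_{j\in S}\sqrt{s_j}\,\|DA_j\|\le\sum_{j\in S}\sqrt{a\rho_js_j}\,\Bigl(\sum_kD_{kk}^2A_{jk}\Bigr)^{1/2}\le\sqrt{a\,\wt s\,\tr D^2}.
\]
Take $D=\bI_K$ and $D=D_W^2$. Using $\tr D_W^4\le\ow^3$, and $a\le\up/\uw$ from (\ref{a_pi}), we find
\[
\eta\sum_{j\in S}\sqrt{s_j}\,\|A_j\|\le\frac{\og}{\sqrt{\ug}}\sqrt{\wt s\,\tau},\qquad\quad
\lambda_*\sum_{j\in S}\sqrt{s_j}\,\|D_W^2A_j\|\le\Bigl(\frac\og\ug\Bigr)^{3/2}\sqrt{K\wt s\,\tau}.
\]
Since $\sum_{j\in S}(1+\rho_j)s_j\le2s$ and $\sum_j\pi_j=1$, we also have
\[
\sum_{j\in S}\sqrt{s_j}\,\delta_j\le\sqrt{2s\tau}+2s\tau\le4\sqrt{s\tau}.
\]
Combining these three bounds with (\ref{cone}) and (\ref{row}) yields
\[
\sum_{j\in S}\|\wt A_j-A_j\|_1\lesssim\frac{\og}{\ug\lm}\left\{\frac{\og}{\sqrt{\ug}}\sqrt{s\tau}+\frac\lambda{\lambda_*}\Bigl(\frac\og\ug\Bigr)^{3/2}\sqrt{K\wt s\,\tau}\right\}
=\kappa K\sqrt{s\tau}+\frac\lambda{\lambda_*}\,\kappa\cdot{\rm III}.
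\]
The last term is absent if $\wh M$ is not positive definite. Inserting this in (\ref{reduce}) proves the theorem. \qed

\subsubsection{Proof of Proposition \ref{prop_ridge}}

Let $p=2K$, $A_k=A_{K+k}=e_k/2$ and $L_k=\{k\}$. Let $n=N$ be a multiple of $K$. Put $\theta=K^{-1/4}$, and let each vector $\theta e_k+(1-\theta)\1/K$ occur $n/K$ times among the columns of $W$. Then
\[
w=\frac{\1}K,\quad\pi_j=\frac1{2K},\quad\rho_j=1,\quad s=\wt s=K,\quad C=\lm\bI_K+\frac{1-\theta^2}{K^2}\1\1^\top,\quad\lm=K^{-3/2}.
\]
We keep $K$ fixed and take $n$ large. Then (\ref{cond_BBW}) and (\ref{cond}) hold, ${\rm I+II+III}\le4K^2\sqrt\tau$, and $\eta+\delta_j\lesssim\sqrt{\tau/K}$. On $\E'$, the set $S$ consists of all $j>K$, and $\|\wh C-C\|\le\lm/2$. The penalty is $\lambda D_W^2=\nu\bI_K$ with $\nu=c\sqrt{2\tau}$, and
\[
b:=\frac{\nu}{\lm+\nu}\ge cK^{3/2}\sqrt\tau .
\]

For $j=K+k$, consider the feasible point $y=\{(1-b)e_k+b\1/K\}/2$. By the choice of $b$, the vector $CA_j-(C+\nu\bI_K)y$ is a multiple of $\1$, so it is orthogonal to $\wt A_j-y$. Hence (\ref{basic}) and Lemma \ref{lem_C} give
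\[
\|\wt A_j-y\|\le\frac4{\lm}\left(\|\wh c_j-CA_j\|+\|\wh C-C\|\|y\|\right)\lesssim K\sqrt\tau\le\frac b{c\sqrt K}.
\]
If $K\ge4$ is large enough in terms of $c$, then $\|\wt A_j-y\|\le b/8$, and so $\wt A_{jk}\le1/2-b/4$. The entries of $\wt A_j$ sum to $1/2$. Therefore $\sum_{\ell\ne k}\wt A_{j\ell}\ge b/4$, while $A_{j\ell}=0$ for $\ell\ne k$.

As $n\to\infty$, we have $\wh\pi_j/\pi_j\to1$ uniformly on $\E'$, and the column sums of $\bar A$ tend to one by (\ref{reduce}) and Step 3. Thus $\wh A\ge\wt A/2$ for large $n$. Summing over $j>K$ gives
\[
\|\wh A-A\|_1\ge\frac{Kb}8\ge\frac c8K^{5/2}\sqrt\tau\ge\frac{c\sqrt K}{32}({\rm I+II+III})
\]
on $\E'$, whose probability tends to one. \qed

\subsubsection{Proof of Corollary \ref{cor_opt}}

We may assume $\|A\|_0\tau\le1$, as the error never exceeds $2K$. A word with $A_j=0$ has $\pi_j=\wh\pi_j=0$ and contributes nothing in Step 1. The factor $p$ in I can therefore be replaced by the number of non-zero rows of $A$, which is at most $\|A\|_0$. The claim now follows from Remark \ref{rem_BBW}, because $\ug\asymp\kappa\asymp1$ and $s\lesssim\|A\|_0$. \qed

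\end{document}
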